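\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{esint}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\RR{\mathbb{R}}
\def\SS{\mathbb{S}}
\def\BB{\mathbb{B}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\YY{\mathbb{Y}}
\def\eps{\varepsilon}
\def\cC{\mathcal{C}}
\def\cP{\mathcal{P}}
\def\Clat{\mathcal{C}^{\mathrm{lat}}}

\title{Optimal Condition Numbers and Non-Crystallization\\ of Shallow Networks on Spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which $n$ inner parameters give a shallow ReLU$^k$ network on $\SS^d$, $d\geq2$, the best conditioned mass and stiffness matrices. We determine the optimal asymptotic constant within a factor $\mathcal O(1+k/d)$, and this factor tends to one as $k/d\to0$. We then show that regular grids are not optimal. For parameter sets that contain a lattice patch of at least average density, the best constant is exactly the reciprocal of a lattice polarization constant. For the mass matrix, it is strictly worse than the optimum for all but finitely many pairs $(d,k)$, and in particular for ReLU in every sufficiently high dimension. In fixed dimension the loss is exponential in $k$, and its exact rate is given by the density of the thinnest lattice covering of $\RR^d$.
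\end{abstract}

\section{Introduction}

Shallow neural networks with prescribed inner parameters serve as trial spaces in regression and in the numerical solution of differential equations. Let $\sigma_k(t)=\max(0,t)^k$, with $\sigma_0$ the Heaviside function. A parameter set $\Theta=\{\theta_j\}_{j=1}^n\subset\SS^d$ defines the linear space
$$L_n^k=\mathrm{span}\{\sigma_k(\theta_j\cdot x)\}_{j=1}^n,$$
whose approximation power is controlled by the mesh size of $\Theta$ \cite{LMXapprox}. Computing in this space means solving linear systems with the \emph{stiffness matrices}
\begin{equation}
K_s(\Theta)=\left(\int_{\SS^d}\nabla^s_\omega\sigma_k(\theta_i\cdot\omega)\cdot\nabla^s_\omega\sigma_k(\theta_j\cdot\omega)\,d\omega\right)_{i,j=1}^n,\qquad 0\leq s\leq k,
\end{equation}
or with the \emph{mass matrix} $M=K_0$. Here $\nabla$ is the gradient in $\RR^{d+1}$ and $d\omega$ is the normalized surface measure.

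Liu, Mao and Xu \cite{LMX} proved that every antipodally quasi-uniform set satisfies
\begin{equation}\label{eq:order}
\kappa(K_s)\simeq n^{\alpha},\qquad\text{where}\quad \nu=2(k-s)+1,\quad \eps=\frac{\nu}{d},\quad\alpha=1+\eps .
\end{equation}
Estimates of this type have since been obtained on bounded domains \cite{YLMX} and for localized activations \cite{BD}. They have a long history in kernel interpolation \cite{Wendland,WI}. In \eqref{eq:order} the constants depend in an unspecified way on $d$, $k$ and the mesh ratio, so the estimate does not say which of these sets one should use. The natural guess is a regular grid that looks locally like a well-chosen lattice, such as a hexagonal grid on $\SS^2$.

In this paper, we estimate the best possible constant in \eqref{eq:order} and show that the guess is wrong. Let $\mu_1\geq\mu_2\geq\cdots$ be the eigenvalues of the integral operator associated with $K_s$. We prove that, as $n\to\infty$,
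\begin{equation}\label{eq:intro}
\Big(\frac{\eps}{\alpha}\Big)^{\alpha}-o(1)\leq\frac{\mu_n}{\mu_1}\,\inf_{\#\Theta=n}\kappa(K_s(\Theta))\leq\eps\,e^{\eps/\alpha}.
\end{equation}
Both constants are asymptotic to $\eps$ in high dimension. We also identify the best constant that lattices achieve. For fixed $d$ it grows like $\vartheta_d^{\,\eps(1+o(1))}$ as $\eps\to\infty$, where $\vartheta_d>1$ is the least density of a lattice covering of $\RR^d$ by balls. For any $V>1$ and all large $d$ it is at least $\eps V^{\eps}$, whatever $k$ and $s$ are. Hence lattices are suboptimal for all but finitely many pairs $(d,k-s)$.

Several earlier ideas enter the proofs. The lower bound in \eqref{eq:intro} is a trace argument in the manner of Ismagilov \cite{Ismagilov}. The upper bound starts from the restricted invertibility principle \cite{BT,NY}, in the interlacing form of Marcus, Spielman and Srivastava \cite{MSS,MSS3}. That principle controls only the smallest eigenvalue. We combine it with localized kernels, as used in \cite{LMX,MX}, to control the largest eigenvalue and the mesh size as well. On a lattice, the smallest eigenvalue is the minimum of a Toeplitz symbol, as in the work of Baxter \cite{Baxter}. In our case this leads to the Riesz polarization problem \cite{BHRS,HPS,BFS}, which is known to reduce to covering for large exponents \cite{RSV}.

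Our result for large $k$ has a qualitative precedent in the interpolation of band-limited functions. There, quasicrystals come arbitrarily close to Landau's critical density \cite{Landau,MM}, while lattices do not if the spectrum is a ball. The hardest case is that of fixed $k$ and large $d$. It is an analogue for polarization of the classical fact that coverings by balls are inefficient in high dimension \cite{CFR,EFR}. Covering bounds do not apply directly, because the lattice sum is dominated by distant points and has to be estimated to relative precision $1/d$. We are not aware of an earlier bound of that precision.

Section~\ref{sec:prelim} fixes notation and collects the tools, and Section~\ref{sec:main} states the results. They are proved in Section~\ref{sec:proofs}, except for the high-dimensional estimate, which occupies Section~\ref{sec:high}. Section~\ref{sec:concl} lists what remains open.

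\section{Preliminaries}\label{sec:prelim}

Throughout, $d\geq2$, the numbers $\nu,\eps,\alpha$ are as in \eqref{eq:order}, and $q=d+\nu=\alpha d$. We write $\BB$ for the unit ball of $\RR^d$ and $\omega_d$ for the area of $\SS^d$, so that $\omega_d|\BB|=2(2\pi)^d/d!$. Let $\rho$ be the geodesic distance, and put $\rho_\pm(\theta,\eta)=\min\{\rho(\theta,\eta),\rho(-\theta,\eta)\}$. Following \cite{LMX}, a sequence of sets is \emph{antipodally quasi-uniform} if
$$\max_{\theta\in\SS^d}\min_j\rho(\theta,\theta_j)\lesssim\min_{i\neq j}\rho_\pm(\theta_i,\theta_j).$$
In this section and in Section~\ref{sec:proofs}, the integers $d,k,s$ are fixed and $o(1)$ refers to $n\to\infty$.

\subsection{Spherical harmonics and Gram matrices}

Let $\{Y_{m,\ell}\}_{\ell=1}^{N(m)}$ be an orthonormal basis of the space $\YY_m$ of spherical harmonics of degree $m$, and let $\PP_k=\bigoplus_{m\leq k}\YY_m$. Define $p_m$ by $p_m(\theta\cdot\eta)=\sum_\ell Y_{m,\ell}(\theta)Y_{m,\ell}(\eta)$. Then $p_m(-t)=(-1)^mp_m(t)$ and $p_m(1)=N(m)\sim2m^{d-1}/(d-1)!$. The matrix $P(m)=(p_m(\theta_i\cdot\theta_j))_{i,j}$ is positive semidefinite, has rank at most $N(m)$ and has trace $nN(m)$.

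Put $I=\{m\geq0:\ m\equiv k+1\bmod 2\}$. As in \cite[Section 2]{LMX},
\begin{equation}\label{eq:decomp}
K_s=\sum_{m\geq0}\xi_s(m)P(m),\qquad \xi_s(m)\geq0,
\end{equation}
where, for some $c_s>0$,
\begin{equation}\label{eq:xi}
\xi_s(m)=0\ \text{ if } m>k,\ m\notin I;\qquad \xi_s(m)>0\ \text{ and }\ \xi_s(m)\sim c_sm^{-q}\ \text{ for } m\in I.
\end{equation}
Indeed, $\xi_0(m)=\widehat{\sigma_k}(m)^2$ is the square of a Legendre coefficient. By \cite[Appendix D.2]{Bach} and \cite[(2.7)--(2.11)]{LMX}, it vanishes exactly when $m>k$ and $m\notin I$, and
\begin{equation}\label{eq:coef}
|\widehat{\sigma_k}(m)|=\frac{\omega_{d-1}}{\omega_d}\,\frac{k!\,\Gamma(d/2)}{2^{k+1}\sqrt\pi}\,\frac{\Gamma(\frac{m-k}{2})}{\Gamma(\frac{m+d+k+1}{2})},\qquad m\in I,\ m>k .
\end{equation}
The kernel of $K_s$ is a constant multiple of $(\theta\cdot\eta)^s$ times the mass kernel of $\sigma_{k-s}$. So \eqref{eq:xi} follows by applying $s$ times the recurrence $tp_m=\frac{m+1}{2m+d+1}p_{m+1}+\frac{m+d-2}{2m+d-3}p_{m-1}$, in which the last term is absent for $m=0$.

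The sequence $\mu_1\geq\mu_2\geq\cdots$ lists each nonzero $\xi_s(m)$ with multiplicity $N(m)$. Since $\sum_{m\in I,\,m\leq J}N(m)\sim J^d/d!$, we have
\begin{equation}\label{eq:mun}
\mu_n\sim c_sm_n^{-q},\qquad m_n:=(d!\,n)^{1/d}.
\end{equation}
We order the eigenvalues of $K_s$ as $\lambda_1\geq\dots\geq\lambda_n$ and normalize the condition number by
$$\bar\kappa(\Theta)=\frac{\mu_n}{\mu_1}\,\kappa(K_s(\Theta))=\frac{\lambda_1}{n\mu_1}\cdot\frac{n\mu_n}{\lambda_n}.$$

\subsection{Lattices and crystalline parameters}

A full-rank lattice $\Gamma\subset\RR^d$ has the reciprocal lattice $L=\{\ell:\ \ell\cdot\gamma\in2\pi\mathbb Z\text{ for all }\gamma\in\Gamma\}$, and the density of $\Gamma$ is $\det L/(2\pi)^d$. When the sphere is magnified by $m_n$, the $2n$ points $\pm\theta_j$ have mean density $2n/(\omega_dm_n^d)=|\BB|/(2\pi)^d$. Thus $\Gamma$ has at least average density exactly when $\det L\geq|\BB|$.

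\begin{definition}[Crystalline]\label{def:cryst}
Let $n$ run through an infinite set of integers, and let $\#\Theta_n=n$. The sequence $(\Theta_n)$ is crystalline if there are a lattice $\Gamma$ with $\det L\geq|\BB|$, points $x_n\in\SS^d$ and linear isometries $O_n:\RR^d\to x_n^\perp$ such that
$$\mathrm{dist}\big(x_n+m_n^{-1}O_n\gamma,\ \Theta_n\cup-\Theta_n\big)=o(m_n^{-1})\qquad\text{for each fixed }\gamma\in\Gamma .$$
\end{definition}

Only one patch is required, and it may grow arbitrarily slowly. For example, subdivide the faces of a cube or an icosahedron regularly, project the nodes radially, and keep one node from each antipodal pair. The resulting sequence is crystalline, because its local density is at least average at some interior point of a face.

For a lattice $L$ and real $\nu>0$, we define the potential and the \emph{lattice polarization constant} by
\begin{equation}\label{eq:pol}
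F_L(z)=\frac{\det L}{|\BB|}\sum_{\ell\in L}|z+\ell|^{-d-\nu},\qquad \cP_{d,\nu}=\sup_{\det L=|\BB|}\ \min_{z\in\RR^d}F_L(z).
\end{equation}
Since $F_{cL}(cz)=c^{-\nu}F_L(z)$, the supremum may equally be taken over $\det L\geq|\BB|$ or over $\det L>|\BB|$. The least density $\vartheta_d$ of a lattice covering by balls satisfies $\vartheta_d>1$ for $d\geq2$, and $\vartheta_2=2\pi/\sqrt{27}$ \cite[Chapter 2]{CS}.

\subsection{Auxiliary estimates and tools}

For a continuous function $g$ with compact support in $[0,\infty)$, put
$$\Phi_n^g(t)=\frac1n\sum_{m\in I}g\Big(\frac m{m_n}\Big)p_m(t),\qquad \Phi^g(x)=\frac1{|\BB|}\int_{\RR^d}g(|z|)e^{ix\cdot z}\,dz .$$
For a finite set $\Theta$ of any size, let $Q_n^g(\Theta)=(\Phi_n^g(\theta\cdot\eta))_{\theta,\eta\in\Theta}$. Replacing a point by its antipode conjugates $Q_n^g(\Theta)$ by a diagonal sign matrix, so it preserves the spectrum.

We call $g$ \emph{admissible} if, in addition, it is smooth, nonnegative and constant near $0$, and $\sup_rr^qg(r)<1$. The function $r^{-q}$ is the pointwise limit on $[0,\infty)$ of an increasing sequence of admissible functions.

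\begin{lemma}\label{lem:kernel}
For every continuous $g$ with compact support, locally uniformly in $x\in\RR^d$,
\begin{equation}\label{eq:limit}
\Phi_n^g\big(\cos(|x|/m_n)\big)\to\Phi^g(x).
\end{equation}
If $g$ is admissible, then for all large $n$ and all $\Theta$,
\begin{equation}\label{eq:local}
|\Phi_n^g(\theta\cdot\eta)|\leq C_g\big(1+m_n\rho_\pm(\theta,\eta)\big)^{-d-1},\qquad K_s(\Theta)\succeq n\mu_n\,Q_n^g(\Theta).
\end{equation}
\end{lemma}

\begin{proof}
For continuous $f$ with compact support, Riemann sums give
\begin{equation}\label{eq:riemann}
\frac1n\sum_{m\in I}N(m)f\Big(\frac m{m_n}\Big)\to\int_0^\infty f(v^{1/d})\,dv .
\end{equation}
The Mehler--Heine formula \cite[Theorem 8.1.1]{Szego} states that $p_m(\cos(r/m))/N(m)$ tends to the mean of $e^{ir\omega_1}$ over $\omega\in\SS^{d-1}$, locally uniformly in $r$. Together these give \eqref{eq:limit}.

A smooth compactly supported $g$ that is constant near $0$ satisfies the localization estimate
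$$\Big|\sum_{m\geq0}g(m/J)p_m(\cos\phi)\Big|\leq C_gJ^d(1+J\phi)^{-d-1},\qquad J\geq1,\quad0\leq\phi\leq\pi;$$
see \cite[Section 2.6]{DX}. Taking the even or odd part gives the first bound in \eqref{eq:local}. For the second it suffices that $\mu_ng(m/m_n)\leq\xi_s(m)$ for all $m\in I$. For $m$ beyond some fixed $m_0$, this follows from \eqref{eq:xi}, \eqref{eq:mun} and $\sup r^qg(r)<1$. For $m\leq m_0$, it follows from $\mu_n\to0$.
\end{proof}

We use two results of Marcus, Spielman and Srivastava \cite[Theorem 1.7, Lemmas 3.7 and 3.8]{MSS}.
\begin{enumerate}
\item[(a)] Let $r_1,\dots,r_n$ be independent, finitely supported random vectors. The expected characteristic polynomial of $\sum_ir_ir_i^\top$ is real-rooted. For each $j$, with positive probability the $j$-th largest eigenvalue is at least the $j$-th largest root.
\item[(b)] For a real-rooted polynomial $f$ and $\varphi>0$, let $\mathrm{smin}_\varphi(f)$ be the point below its roots where $-f'/f=\varphi$. For $w>0$, the polynomial $f-wf'$ is real-rooted and $\mathrm{smin}_\varphi(f-wf')\geq\mathrm{smin}_\varphi(f)+w/(1+w\varphi)$.
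\end{enumerate}
Statement (b) is given there for $w=1$, and the general case follows by scaling. These results directly yield a form of restricted invertibility that involves the effective dimension.

\begin{lemma}\label{lem:RI}
Let $v:\SS^d\to\RR^N$ be continuous with $\int vv^\top d\theta=\mathrm{diag}(w_1,\dots,w_N)$. For every $n$ and every $t>0$ there are $\theta_1,\dots,\theta_n$ such that
$$\lambda_{\min}\Big(\big(v(\theta_i)\cdot v(\theta_j)\big)_{i,j=1}^n\Big)\geq t\Big(\sum_{i=1}^N\frac{w_i}{w_i+t}-n\Big).$$
\end{lemma}

\begin{proof}
We may assume $n\leq N$, since otherwise the right side is negative. By Carath\'eodory's theorem, some finitely supported probability measure gives $vv^\top$ the same mean. Draw the $\theta_i$ independently from it. By the Cauchy--Binet formula, each principal $j\times j$ minor of the Gram matrix has mean $j!\,e_j(w)$, where $e_j$ is the elementary symmetric polynomial. The expected characteristic polynomial of the Gram matrix is therefore
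$$f(x)=\sum_{j=0}^n(-1)^j\frac{n!}{(n-j)!}e_j(w)x^{n-j}=\prod_{i=1}^N\Big(1-w_i\frac d{dx}\Big)x^n,$$
and that of $\sum_iv(\theta_i)v(\theta_i)^\top$ is $x^{N-n}f(x)$. By (a), some outcome has $\lambda_{\min}$ at least as large as the smallest root of $f$. Now apply (b) repeatedly with $\varphi=1/t$, starting from $\mathrm{smin}_\varphi(x^n)=-nt$.
\end{proof}

\section{Main Results}\label{sec:main}

We compare the optimal constants with the best constant of a crystalline sequence:
$$\cC^-=\liminf_{n\to\infty}\inf_{\#\Theta=n}\bar\kappa(\Theta),\qquad\cC^+=\limsup_{n\to\infty}\inf_{\#\Theta=n}\bar\kappa(\Theta),\qquad\Clat=\inf_{(\Theta_n)\text{ crystalline}}\liminf_{n\to\infty}\bar\kappa(\Theta_n).$$

\begin{theorem}\label{thm:opt}
For all $d\geq2$ and $0\leq s\leq k$,
$$\Big(\frac\eps\alpha\Big)^\alpha\leq\cC^-\leq\cC^+<\eps\,e^{\eps/\alpha}.$$
Moreover, some antipodally quasi-uniform sequence satisfies $\limsup_n\bar\kappa(\Theta_n)<\eps e^{\eps/\alpha}$.
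\end{theorem}

\begin{remark}
The two bounds differ by the factor $e^{\eps/\alpha}\alpha(1+1/\eps)^\eps$. It is at most $e^2\alpha$, and it tends to $1$ as $\eps\to0$. For the mass matrix we have $\mu_1=\widehat{\sigma_k}(0)^2$, and \eqref{eq:coef} gives
$$\frac{\mu_1}{\mu_n}\sim\frac{\pi^2\,(d!\,n)^\alpha}{2^{d+2k+1}\,\Gamma(\frac k2+1)^2\,\Gamma(\frac{d+k+1}2)^2}.$$
Thus, if $n\to\infty$ and then $d\to\infty$, the least condition number of a ReLU mass matrix is
$$(1+o(1))\,3\sqrt{\pi/2}\;e^{-3}\,d^{3/2}\,n^{1+3/d}.$$
\end{remark}

\begin{theorem}\label{thm:cryst}
For all $d\geq2$ and $0\leq s\leq k$, we have $\Clat=1/\cP_{d,\nu}$.
\end{theorem}

\begin{theorem}\label{thm:pol}
The lattice polarization constants satisfy the following estimates.
\begin{enumerate}
\item[(1)] For all $d\geq2$ and $\nu>0$, we have $\vartheta_d^{-\alpha}\leq\cP_{d,\nu}\leq(2e\alpha)^d\,\eps^{-1}\vartheta_d^{-\eps}$.
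\item[(2)] For every $V>1$ there is $d_0$ such that $\cP_{d,\nu}\leq\eps^{-1}V^{-\eps}$ for all $d\geq d_0$ and all $\nu\geq1$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Non-crystallization]\label{cor:main}
For either choice of sign,
\begin{equation}\label{eq:price}
\lim_{k-s\to\infty}\Big(\frac{\Clat}{\cC^\pm}\Big)^{1/\eps}=\vartheta_d\quad\text{for each }d\geq2,\qquad\qquad\lim_{d\to\infty}\ \inf_{0\leq s\leq k}\Big(\frac{\Clat}{\cC^\pm}\Big)^{1/\eps}=\infty,
\end{equation}
where the infimum is over both $k$ and $s$. Outside a finite set of pairs $(d,k-s)$, there is an antipodally quasi-uniform sequence with $\limsup_n\bar\kappa(\Theta_n)<\Clat$. For such pairs, no asymptotically best conditioned sequence is crystalline.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:opt} gives $\eps/(e\alpha)\leq\cC^\pm\leq e\eps$, so the first limit follows from Theorems~\ref{thm:cryst} and~\ref{thm:pol}(1). It also gives $\cC^\pm\leq\eps e^\eps$, so the second limit follows from Theorem~\ref{thm:pol}(2). Taking $V=e$ shows that $\Clat\geq\eps e^{\eps/\alpha}$ for all $d\geq d_0$. For each of the remaining dimensions, the same inequality holds for large $k-s$ because $\vartheta_d>1$. Now use the last assertion of Theorem~\ref{thm:opt}.
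\end{proof}

\begin{remark}
On $\SS^2$, the mass matrix of every crystalline sequence loses at least the factor $e^{-3}(2k+3)^{-2}(2\pi/\sqrt{27})^{k+1/2}$. This grows like $1.209^k$ and exceeds $1$ for $k\geq70$. We have not tried to optimize the threshold. For fixed $k$ the loss that we prove is small: it is $1+\beta_d/d$ with $\beta_d\to\infty$.
\end{remark}

\section{Proofs of the Main Results}\label{sec:proofs}

By \eqref{eq:decomp}, $\lambda_1\geq\xi_s(m)\,\mathrm{tr}P(m)/N(m)$ for each $m$. Hence every set of $n$ parameters satisfies
\begin{equation}\label{eq:top}
\lambda_1(K_s)\geq n\mu_1 .
\end{equation}

\subsection{Assembling parameter sets from patches}

Let $0<\delta<1$. By Vitali's covering theorem, an open hemisphere contains disjoint closed caps $U_1,\dots,U_J$ of radius at most $\delta$ such that the normalized measures $u_j$ of $U_j\cup-U_j$ have sum $u\geq1-\delta$. We fix such caps for each $\delta$ and denote their centers by $y_j$.

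\begin{lemma}\label{lem:glue}
There is a function $\eta(\delta)$, depending only on $d,k,s$ and tending to $0$ as $\delta\to0$, with the following property. Let $g$ be admissible and $\lambda>0$. Suppose that, for all large $n$, each $U_j$ contains a set $\Theta^{(j)}$ of at least $nu_j/(1-\delta)$ points with $Q_n^g(\Theta^{(j)})\succeq\lambda\,\mathrm{Id}$. Then there is an antipodally quasi-uniform sequence with $\#\Theta_n=n$ and
$$\limsup_{n\to\infty}\bar\kappa(\Theta_n)\leq\frac{1+\eta(\delta)}\lambda .$$
Any $o(n)$ prescribed points of $\Theta^{(1)}$ can be required to lie in $\Theta_n\cup-\Theta_n$.
\end{lemma}

\begin{proof}
\emph{Step 1: the union.} Round the numbers $nu_j/u$ up or down to integers $n_j$ with sum $n$. Keep $n_j$ points of $\Theta^{(j)}$, including the prescribed ones, and replace $\lfloor n_j/2\rfloor$ of them by their antipodes. Call the union $\Theta'$.

Distinct caps have positive $\rho_\pm$-distance. By \eqref{eq:local}, the entries of $Q_n^g(\Theta')$ that join distinct caps form a matrix of norm $\mathcal O(nm_n^{-d-1})=o(1)$. Hence $Q_n^g(\Theta')\succeq(\lambda-o(1))\,\mathrm{Id}$. Its $2\times2$ principal submatrices give $\Phi_n^g(1)-|\Phi_n^g(\theta\cdot\theta')|\geq\lambda/2$ for distinct $\theta,\theta'\in\Theta'$. By \eqref{eq:limit} and the continuity of $\Phi^g$, the set $\Theta'$ is $c/m_n$-separated in $\rho_\pm$, with $0<c<1$ independent of $n$.

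\emph{Step 2: filling the holes.} Let $R\geq1$ be a large constant and put $h=R/m_n$. Add points one at a time, each at $\rho_\pm$-distance at least $h$ from all points already present, until this is impossible. The resulting set $\Theta''$ is still $c/m_n$-separated. By \eqref{eq:local} and a packing count, the off-diagonal entries that involve a new point have absolute row sums at most $C/R$. All diagonal entries equal $\Phi_n^g(1)\geq\lambda-o(1)$. So $Q_n^g(\Theta'')\succeq(1-\delta)\lambda\,\mathrm{Id}$ when $R$ and $n$ are large.

Take a maximal set $X\subset\SS^d$ that is $10h$-separated in $\rho_\pm$. For each $x\in X$, choose $x'$ with $\rho(x,x')=3h$, and choose two points of $\Theta''$ at $\rho_\pm$-distance less than $h$ from $x$ and from $x'$, respectively. The chosen points are all distinct. Change signs so that the first lies within $4h$ of $x$ and the second within $4h$ of $-x$. The chosen points then have mesh size at most $14h$. Their number is at most $CnR^{-d}\leq\delta n$ for large $R$.

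Complete them to a set $\Theta_n$ of $n$ points by adding unchosen points of $\Theta'$, including all unchosen prescribed ones. The sequence $(\Theta_n)$ is antipodally quasi-uniform. Up to signs, $\Theta_n$ is a subset of $\Theta''$, so \eqref{eq:local} gives
$$\lambda_n(K_s(\Theta_n))\geq(1-\delta)\lambda\, n\mu_n.$$

\emph{Step 3: the largest eigenvalue.} The feature $\phi_\theta=\nabla^s\sigma_k(\theta\cdot\,\circ\,)$ depends continuously on $\theta$ in $\mathcal L^2$, so $T_\theta=\phi_\theta\otimes\phi_\theta$ is continuous in operator norm. We have
$$\frac{\lambda_1(K_s(\Theta_n))}n=\Big\|\frac1n\sum_{\theta\in\Theta_n}T_\theta\Big\|,\qquad\mu_1=\Big\|\int_{\SS^d}T_\theta\,d\theta\Big\|.$$
The set $\Theta_n$ arises from $\Theta'$ by changing at most $\delta n$ points. Hence both operators differ from $\sum_j\frac{u_j}{2u}(T_{y_j}+T_{-y_j})$ by at most
$$C\delta+\sup_{\rho(\theta,\theta')\leq\delta}\|T_\theta-T_{\theta'}\|+o(1),$$
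where $C$ depends only on $d,k,s$. This proves the lemma.
\end{proof}

\subsection{Estimating the optimal condition number}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Let $0<\beta<1$ and split \eqref{eq:decomp} at degree $\beta^{1/d}m_n$. The low-degree part has rank at most $(\beta+o(1))n$. The high-degree part has trace
$$n\sum_{m>\beta^{1/d}m_n}\xi_s(m)N(m)=(1+o(1))\,n^2\mu_n\int_\beta^\infty v^{-\alpha}dv=(1+o(1))\,n^2\mu_n\frac{\beta^{-\eps}}\eps .$$
Take the trace of $K_s$ over the null space of the low-degree part. Uniformly in $\Theta$, this gives
$$\lambda_n\leq(1+o(1))\,n\mu_n\frac{\beta^{-\eps}}{\eps(1-\beta)}.$$
The choice $\beta=\eps/\alpha$, together with \eqref{eq:top}, yields $\cC^-\geq(\eps/\alpha)^\alpha$.

For the upper bound, put $x=1/\alpha$ and $\tau=\big(\pi x(1-x)/\sin\pi x\big)^\alpha$. Euler's product gives
$$\frac{\sin\pi x}{\pi x(1-x)}=\prod_{j\geq1}\Big(1+\frac{x(1-x)}{j(j+1)}\Big)<e^{x(1-x)},$$
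and so $\tau>e^{-\eps/\alpha}$.

Let $g$ be admissible and $n'=\lceil n/(1-\delta)\rceil$. Apply Lemma~\ref{lem:RI} with $n'$ points, with $t=\tau/n$, and with the vector $v$ whose coordinates are $\sqrt{g(m/m_n)/n}\;Y_{m,\ell}$ for $m\in I$. By \eqref{eq:riemann}, we obtain a family $\Theta^0$ of $n'$ points with
$$\lambda_{\min}(Q_n^g(\Theta^0))\geq\tau\Big(\int_0^\infty\frac{g(v^{1/d})}{g(v^{1/d})+\tau}\,dv-\frac1{1-\delta}\Big)-o(1).$$
As $g\uparrow r^{-q}$ and $\delta\to0$, the main term tends to
$$\tau\Big(\int_0^\infty\frac{dv}{1+\tau v^\alpha}-1\Big)=\tau\Big(\tau^{-x}\frac{\pi x}{\sin\pi x}-1\Big)=\frac\tau\eps .$$
Fix $\lambda$ with $e^{-\eps/\alpha}/\eps<\lambda<\tau/\eps$. Choose $g$ and $\delta$ so that the main term exceeds $\lambda$ and $(1+\eta(\delta))/\lambda<\eps e^{\eps/\alpha}$. For large $n$, the points of $\Theta^0$ are then distinct, even up to sign.

By averaging over rotations, for each $j$ some rotation of $\Theta^0$ has at least $n'u_j$ points in $U_j\cup-U_j$. After sign changes these points form a set $\Theta^{(j)}\subset U_j$ with $Q_n^g(\Theta^{(j)})\succeq\lambda\,\mathrm{Id}$. Lemma~\ref{lem:glue} completes the proof.
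\end{proof}

\subsection{Estimating the condition number of crystalline parameters}

For a real sequence $a$ on $\Gamma$, put $\widehat a(z)=\sum_\gamma a_\gamma e^{i\gamma\cdot z}$, and let $\fint$ denote the mean over $\RR^d/L$. Then $\|a\|_2^2=\fint|\widehat a|^2$. For finitely supported $a$, periodization gives
\begin{equation}\label{eq:symbol}
\sum_{\gamma,\gamma'}a_\gamma a_{\gamma'}\Phi^g(\gamma-\gamma')=\fint F_L^g\,|\widehat a|^2,\qquad F_L^g(z):=\frac{\det L}{|\BB|}\sum_{\ell\in L}g(|z+\ell|).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:cryst}]
\textbf{Lower bound.} Let $(\Theta_n)$ be crystalline with lattice $\Gamma$, and let $\lambda>\min F_L$. By \eqref{eq:top}, it suffices to show that $\limsup\lambda_n/(n\mu_n)\leq\lambda$.

We first construct a space of test vectors. Let $\gamma_1,\dots,\gamma_d$ be a basis of $\Gamma$ and put $\psi(z)=\big(\sum_i(1-\cos\gamma_i\cdot z)\big)^q$. This even trigonometric polynomial vanishes only on $L$, and $\psi^2F_L$ is bounded. Consider the bounded quadratic form
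$$b\mapsto\fint(F_L-\lambda)\psi^2|\widehat b|^2$$
on real $\ell^2(\Gamma)$. It is negative on the nonzero sequences whose transform is supported in the symmetric open set $\{F_L<\lambda\}$, and these span an infinite-dimensional space. By density, the form is negative definite on a space of finitely supported sequences of dimension $2\dim\PP_k+1$. Setting $\widehat a=\psi\widehat b$, we obtain a space $\mathcal A$ of the same dimension, supported in a finite set $\Gamma_0$, such that
\begin{equation}\label{eq:test}
\fint F_L|\widehat a|^2\leq\lambda\|a\|_2^2,\qquad a\in\mathcal A .
\end{equation}

For $\gamma\in\Gamma_0$, choose $\theta_\gamma\in\Theta_n$ and a sign $\varsigma_\gamma$ such that $\eta_\gamma=\varsigma_\gamma\theta_\gamma$ is within $o(1/m_n)$ of $x_n+m_n^{-1}O_n\gamma$. The $\theta_\gamma$ are distinct for large $n$. By counting dimensions, there is a unit vector $a\in\mathcal A$, depending on $n$, with
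$$\sum_\gamma\varsigma_\gamma^{k+1}a_\gamma Y(\theta_\gamma)=0\quad\text{and}\quad\sum_\gamma a_\gamma Y(\eta_\gamma)=0\qquad\text{for all }Y\in\PP_k .$$
Test $K_s$ with the coefficients $\varsigma_\gamma^{k+1}a_\gamma$ at the points $\theta_\gamma$. The first condition removes the degrees $m\leq k$. By parity,
$$\lambda_n\leq\sum_{m\in I,\ m>k}\xi_s(m)S_m,\qquad S_m=\sum_{\gamma,\gamma'}a_\gamma a_{\gamma'}p_m(\eta_\gamma\cdot\eta_{\gamma'})=\sup_{Y\in\YY_m,\ \|Y\|_2=1}\Big|\sum_\gamma a_\gamma Y(\eta_\gamma)\Big|^2 .$$

Every such $Y$ is bounded by $\sqrt{N(m)}$. Use orthogonal projection onto $x_n^\perp$ as a chart near $x_n$. By Bernstein's inequality, the derivatives of $Y$ of order $k+1$ in this chart are $\mathcal O(m^{k+1}\sqrt{N(m)})$. The Taylor polynomial of degree $k$ belongs to $\PP_k$, so the second condition annihilates it. Therefore
$$S_m\leq CN(m)\min\{1,(m/m_n)^{2k+2}\}.$$

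Let $0\leq\chi\leq1$ be continuous, compactly supported in $(0,\infty)$ and equal to $1$ on $[\delta,1/\delta]$. Since $1\leq\nu\leq2k+1$ and $n\mu_n\simeq m_n^{-\nu}$, the terms weighted by $1-\chi(m/m_n)$ sum to at most $C\delta\,n\mu_n$, with $C$ independent of $\delta$. Put $g(r)=\chi(r)r^{-q}$. By \eqref{eq:xi}, \eqref{eq:limit}, \eqref{eq:symbol} and \eqref{eq:test}, the terms weighted by $\chi(m/m_n)$ sum to
$$(1+o(1))\,n\mu_n\sum_{\gamma,\gamma'}a_\gamma a_{\gamma'}\Phi_n^g(\eta_\gamma\cdot\eta_{\gamma'})\leq(\lambda+o(1))\,n\mu_n .$$
Letting $\delta\to0$ proves $\Clat\geq1/\cP_{d,\nu}$.

\textbf{Upper bound.} Let $\det L>|\BB|$ and $0<\lambda<\lambda'<\min F_L$. As admissible functions $g$ increase to $r^{-q}$, the open sets $\{F_L^g>\lambda'\}$ increase and cover the torus. By compactness, some admissible $g$ has $F_L^g>\lambda'$ everywhere. By \eqref{eq:symbol}, every finite principal submatrix of $(\Phi^g(\gamma-\gamma'))$ is then at least $\lambda'\,\mathrm{Id}$.

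Identify $y_j^\perp$ with $\RR^d$, and let $\Theta^{(j)}$ consist of the points of $U_j$ whose orthogonal projection lies in $m_n^{-1}\Gamma$. The projection changes distances and areas by factors $1+\mathcal O(\delta^2)$. Hence, for small $\delta$ and large $n$,
$$\#\Theta^{(j)}=\big(1+\mathcal O(\delta^2)+o(1)\big)\,nu_j\frac{\det L}{|\BB|}\geq\frac{nu_j}{1-\delta}.$$

We compare $Q_n^g(\Theta^{(j)})$ with the corresponding submatrix of $(\Phi^g(\gamma-\gamma'))$. In both matrices, the entries with $|\gamma-\gamma'|>R$ have absolute row sums $\mathcal O(1/R)$, by \eqref{eq:local} and the rapid decay of $\Phi^g$. Each row has $\mathcal O(R^d)$ other entries, and by \eqref{eq:limit} these differ by $\mathcal O(R\delta^2)+o(1)$. Fixing a large $R$, we see that $Q_n^g(\Theta^{(j)})\succeq\lambda\,\mathrm{Id}$ for every small $\delta$ and all large $n$.

Apply Lemma~\ref{lem:glue}, prescribing the $\mathcal O(\sqrt n)$ points of $\Theta^{(1)}$ with $|\gamma|\leq\sqrt{m_n}$. The resulting sequence is crystalline, so $\Clat\leq(1+\eta(\delta))/\lambda$. Finally let $\delta\to0$ and $\lambda\uparrow\min F_L$, and take the supremum over $L$.
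\end{proof}

\subsection{Estimating polarization by covering density}

\begin{proof}[Proof of Theorem~\ref{thm:pol}(1)]
If $\det L=|\BB|$ and $L$ has covering radius $R$, then its covering density is $R^d$. Since $F_L\geq R^{-q}$, the lower bound follows.

For the upper bound, let $\mathcal V\subset R\BB$ be the Voronoi cell of $L$, and take $x\in\mathcal V$ with $|x|=R$. By convexity,
$$\mathcal V'=\Big(1-\frac1{2\alpha}\Big)x+\frac1{2\alpha}\mathcal V\subset\mathcal V .$$
This set has volume $(2\alpha)^{-d}|\BB|$. Its points have norm at least $R'=(1-1/\alpha)R$, and hence distance at least $R'$ from $L$. Therefore
$$\min F_L\leq\frac1{|\mathcal V'|}\int_{|z|\geq R'}|z|^{-q}dz=\frac{(2\alpha)^d}\eps\Big(1+\frac1\eps\Big)^{\eps d}R^{-\eps d}\leq\frac{(2e\alpha)^d}\eps\,\vartheta_d^{-\eps}.\qedhere$$
\end{proof}

\section{Lattices Are Suboptimal in High Dimension\\ for Every Activation Order}\label{sec:high}

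We now prove Theorem~\ref{thm:pol}(2). Until the last step, $\nu$ is real with $1\leq\nu\leq d$, so that $1/d\leq\eps\leq1$ and $1<\alpha\leq2$. The dimension is large, and $C$ denotes absolute constants. The symbol $o(1)$ now refers to $d\to\infty$, uniformly in $\nu$, in the lattice, and in all points and directions.

Seen from a random point, the lattice points outside a ball of volume $W|\BB|$ contribute $W^{-\eps}/\eps$ to $F_L$ on average. This is the size we want. To suppress the points inside the ball, we move almost orthogonally to them, a device familiar from discrepancy theory \cite{LM}. Such a move costs little provided the distant points are spread over all directions. Lemma~\ref{lem:iso} shows that they must be, if the potential is large everywhere.

\subsection{Averaging the Riesz kernel}

\begin{lemma}\label{lem:cube}
Let $b_1,\dots,b_d$ be an orthonormal basis, $1\leq T\leq d^{1/5}$ and $0\leq t_i\leq T$. Let $y=d^{-1}\sum_i\pm\sqrt{T-t_i}\,b_i$ with independent uniform signs. For $|z|\geq1/2$ and $0<\beta\leq2$,
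$$\EE|z+y|^{-\beta d}\leq|z|^{-\beta d}\exp\left(\frac{\beta(\beta-1)T}{2|z|^2}+\frac\beta2\sum_it_i\Big(\frac1{d|z|^2}-\beta\frac{(z\cdot b_i)^2}{|z|^4}\Big)+\frac{CT^2}d\right).$$
\end{lemma}

\begin{proof}
Put $X=-d\,(z\cdot y)/|z|^2$. The two numbers
$$u=\frac{d|y|^2}{|z|^2}=\frac{T-d^{-1}\sum_it_i}{|z|^2},\qquad v=\EE X^2=\frac{T|z|^2-\sum_it_i(z\cdot b_i)^2}{|z|^4}$$
are deterministic and at most $4T$. We have $|z+y|^2=|z|^2(1+w)$ with $w=(u-2X)/d$, and $|w|\leq1/2$ because $|y|^2\leq T/d$. From $\log(1+w)\geq w-w^2$ we get
$$(1+w)^{-\beta d/2}\leq\exp\Big(\beta X-\frac{\beta u}2+\frac{2u^2+8X^2}d\Big).$$
Let $\zeta$ be an independent standard Gaussian variable. Since $\EE e^{aX}\leq e^{a^2v/2}$ for all real $a$,
\begin{align*}
\EE e^{\beta X+8X^2/d}&=\EE e^{(\beta+4\zeta/\sqrt d)X}\leq\EE e^{v(\beta+4\zeta/\sqrt d)^2/2}\\
&=\Big(1-\frac{16v}d\Big)^{-1/2}\exp\Big(\frac{\beta^2v}{2(1-16v/d)}\Big)\leq e^{\beta^2v/2+CT^2/d}.
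\end{align*}
Substituting $u$ and $v$ into $\beta^2v/2-\beta u/2$ gives the claim.
\end{proof}

For larger moves the error $T^2/d$ is too big, and we use exact spherical means.

\begin{lemma}\label{lem:sphere}
Let $b$ be a unit vector, and let $y$ be uniform on the sphere of radius $r\leq1/10$ in $b^\perp$. For $|z|\geq1/3$,
$$\EE|z+y|^{-q}\leq e^{C\nu r^2}\Big(|z|^2+\frac{r^2(z\cdot b)^2}{|z|^2}\Big)^{-q/2}.$$
\end{lemma}

\begin{proof}
Put $R=|z|$ and $a=z\cdot b$. Let $R_1^2\geq r_1^2\geq0$ be the roots of $(X-R^2)(X-r^2)=a^2r^2$. Then
$$R_1^2+r_1^2=R^2+r^2,\qquad R_1r_1=r\sqrt{R^2-a^2},\qquad r_1\leq r<R\leq R_1 .$$
Since $R_1^2-r^2\leq R^2$, we also have $R_1^2\geq R^2+a^2r^2/R^2$.

The two identities show that $|z+y|$ is distributed as the norm of a uniform point on a sphere in $\RR^{d-1}$ of radius $r_1$, centered at distance $R_1$ from the origin. Write $(x)_j$ for the rising factorial. In $\RR^{d-1}$ we have $\Delta^j|x|^{-q}=4^j(\frac q2)_j(\frac{\nu+3}2)_j|x|^{-q-2j}$, so Pizzetti's expansion of the spherical mean gives
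$$\EE|z+y|^{-q}=R_1^{-q}\sum_{j\geq0}\frac{(\frac q2)_j\,(\frac{\nu+3}2)_j}{(\frac{d-1}2)_j\,j!}\Big(\frac{r_1}{R_1}\Big)^{2j}\leq R_1^{-q}\Big(1-\frac{3r^2}{R^2}\Big)^{-\frac{\nu+3}2}.$$
The inequality uses $(\frac q2)_j\leq3^j(\frac{d-1}2)_j$. The lemma follows.
\end{proof}

\subsection{Isotropy of the distant points}

\begin{lemma}\label{lem:iso}
Let a countable set $Z\subset\RR^d$ be the disjoint union of $Z_0$ and $Z_1$, with $|z|\geq1$ on $Z_1$. Suppose that
$$\sum_{z\in Z_0}|z|^{-q}\leq d^{1/10},\qquad G:=\sum_{z\in Z_1}|z|^{-q}\leq\Lambda\leq\frac1\eps,\qquad\inf_{y\in\RR^d}\sum_{z\in Z}|z+y|^{-q}\geq\Lambda .$$
For a unit vector $b$, define
$$D(b)=\sum_{z\in Z_1}|z|^{-q}\min\Big\{\frac{(z\cdot b)^2}{|z|^4},\,d^{-1/5}\Big\},\qquad\bar D=\frac1d\sum_{z\in Z_1}|z|^{-q-2}.$$
Then $\bar D\leq1$ and $D(b)\geq\bar D-o(1)$, uniformly in all the data.
\end{lemma}

\begin{proof}
We have $\bar D\leq G/d\leq1/\nu$. So we may assume $\nu\leq\log d$, and then $q/d=1+o(1)$. All points of $Z$ have norm at least $1/2$.

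Fix a constant $A\geq1$. For $d^{1/4}\leq t\leq d^{1/2}$, put
$$r^2=\frac tq,\qquad\varrho=\frac{\sqrt{At}}q,$$
so that $r=o(1)$ and $\varrho=o(r)$. Let $y=\pm\varrho b+y'$, where the sign is uniform and $y'$ is independent of it and uniform on the sphere of radius $r$ in $b^\perp$.

For $z\in Z$, write $R=|z|$, $a=z\cdot b$ and $x_z=a^2/R^4\leq4$. The points $z_\pm=z\pm\varrho b$ satisfy $1/9\leq|z_\pm|^2\leq2R^2$. Using $(a\pm\varrho)^2\geq a^2/2-\varrho^2$, we get
$$|z_\pm|^2+\frac{r^2(z_\pm\cdot b)^2}{|z_\pm|^2}\geq R^2(1+w),\qquad w=\pm\frac{2a\varrho}{R^2}+(1-2r^2)\frac{\varrho^2}{R^2}+\frac{r^2x_z}4 .$$
Here $w^2\leq3(4\varrho^2x_z+\varrho^4/R^4+r^4x_z^2/16)=o(1)\,(r^2x_z+\varrho^2/R^2)$. Therefore
$$\log(1+w)\geq\pm\frac{2a\varrho}{R^2}+(1-o(1))\frac{\varrho^2}{R^2}+\frac{r^2x_z}8 .$$
Apply Lemma~\ref{lem:sphere} to $z_\pm$ and average over the sign. Since $At/d=o(1)$, this gives
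\begin{equation}\label{eq:move}
\EE|z+y|^{-q}\leq e^{C\eps t}|z|^{-q}\Big(1-(1-o(1))\frac{At}{2d|z|^2}\Big)\phi(tx_z),\qquad\phi(u)=e^{-u/16}\cosh\sqrt{Au}.
\end{equation}
The function $\psi=(\phi-1)_+$ vanishes for $u\geq256A$ and satisfies $\psi(u)\leq Au/2+C_Au^2$. In particular $\phi\leq C_A$.

Summing \eqref{eq:move} over $Z$, we obtain
$$\Lambda e^{-C\eps t}\leq C_Ad^{1/10}+G-(1-o(1))\frac{At}2\bar D+\sum_{z\in Z_1}|z|^{-q}\psi(tx_z).$$
The left side is at least $\Lambda-C\eps\Lambda t\geq G-Ct$. Hence
\begin{equation}\label{eq:scale}
(1-o(1))\frac A2\bar D\leq C+o(1)+\sum_{z\in Z_1}|z|^{-q}\,\frac{\psi(tx_z)}t,
\end{equation}
where $C$ does not depend on $A$.

We average \eqref{eq:scale} over $t\in[d^{1/4},d^{1/2}]$ with respect to the probability measure $\frac4{\log d}\frac{dt}t$. The average of $\psi(tx)/t$ is zero if $x=0$ or $x>256Ad^{-1/4}$. For the other $x$, it is at most
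$$\frac{Ax}2+\frac{4C_A}{\log d}\int_0^{256A/x}x^2\,dt=\Big(\frac A2+o(1)\Big)x .$$
Since $256Ad^{-1/4}\leq d^{-1/5}$ for large $d$, the sum in \eqref{eq:scale} has average at most $(A/2+o(1))D(b)$. Thus $D(b)\geq\bar D-2C/A-o(1)$. As $A$ is arbitrary, the lemma follows.
\end{proof}

\subsection{Estimating the polarization constant}

\begin{proof}[Proof of Theorem~\ref{thm:pol}(2)]
Let $\det L=|\BB|$ and $\Lambda=\min\{\min F_L,1/\eps\}\leq d$. Let $Z$ be a uniformly random translate of $L$. Then $\sum_{z\in Z}|z+y|^{-q}\geq\Lambda$ for all $y$, and
\begin{equation}\label{eq:campbell}
\EE\sum_{z\in Z}f(|z|^d)=\int_0^\infty f(v)\,dv\qquad\text{for }f\geq0 .
\end{equation}
Fix a large constant $T_0\geq1$ and put $W=e^{T_0^3}$. Let $Z_0=\{z\in Z:|z|^d\leq W\}$ and $Z_1=Z\setminus Z_0$. Define
$$G=\sum_{Z_1}|z|^{-q},\qquad H=\sum_{Z_0}|z|^{-d/2},\qquad G_0=\sum_{Z_0}\min\{1,|z|^{-d}\}.$$
For $z\in Z_0$, put $t_z'=2\log_+(|z|^{-d})$ and $t_z=T_0+t_z'$. Let
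$$T'=\max_{Z_0}t_z',\qquad T=T_0+T',\qquad S=\sum_{Z_0}t_z,$$
with $T'=0$ if $Z_0$ is empty. Then $S\leq C_WH$, and \eqref{eq:campbell} gives
\begin{equation}\label{eq:means}
\EE G=\frac{W^{-\eps}}\eps,\qquad\EE H=2\sqrt W,\qquad\EE G_0=1+T_0^3,\qquad\EE T'\leq2,\qquad\EE T'^2\leq8 .
\end{equation}

We claim that
\begin{equation}\label{eq:key}
\Lambda e^{-\eps T'-CT^2/d}\leq e^{\eps T_0}G+2e^{-T_0/2}G_0+\mathcal R,\qquad\text{where }\mathcal R\geq0\text{ and }\EE\mathcal R=o(1).
\end{equation}
The inequality always holds with $\mathcal R=(\Lambda-G)_+$. So we may assume $G<\Lambda$. We distinguish three cases according to the size of $H$.

\textbf{Case 1: $H>d^2$.} We take $\mathcal R=d$. By Markov's inequality, this case contributes at most $2\sqrt W/d$ to $\EE\mathcal R$.

\textbf{Case 2: $d^{1/40}<H\leq d^2$.} Here $1/4\leq|z|^2\leq2$ on $Z_0$. A sum of nonnegative terms that is at least $\Lambda$ remains so when some terms are truncated at the level $d\geq\Lambda$. Also $\min\{X,d\}\leq dX^{1/(2\alpha)}$ for $X\geq0$. Thus, for every $y$,
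$$\Lambda\leq\sum_{Z_1}|z+y|^{-q}+d\sum_{Z_0}|z+y|^{-d/2}.$$
Average this by Lemma~\ref{lem:cube}, with all $t_i=0$ and with $64\log d$ in place of $T$. Taking $\beta=\alpha$ in the first sum and $\beta=1/2$ in the second gives
$$\Lambda\leq Ge^{C\eps\log^2d}+2d\cdot d^{-4}H\leq Ge^{C\eps\log^2d}+1 .$$
Since $\eps\Lambda\leq1$, it follows that $\Lambda-G\leq C\log^2d$. This case has probability at most $2\sqrt Wd^{-1/40}$, so it contributes $o(1)$ to $\EE\mathcal R$.

\textbf{Case 3: $H\leq d^{1/40}$.} For large $d$ we have
$$\sum_{Z_0}|z|^{-q}\leq H^{2\alpha}\leq d^{1/10},\qquad\#Z_0\leq S\leq d^{1/10},\qquad T\leq\log d,$$
and $|z|^2=1+\mathcal O(d^{-1}\log d)$ on $Z_0$. List $Z_0$ as $z_1,\dots,z_J$ in order of increasing norm. Choose an orthonormal basis with $z_j\in\mathrm{span}\{b_1,\dots,b_j\}$ for each $j$. Put $t_i=t_{z_i}$ for $i\leq J$ and $t_i=0$ for $i>J$. Let $y$ be as in Lemma~\ref{lem:cube}, which we apply with $\beta=\alpha$.

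The $t_i$ are nonincreasing, so $\sum_it_i(z_j\cdot b_i)^2\geq t_j|z_j|^2$. For $z=z_j$, the exponent in Lemma~\ref{lem:cube} is therefore at most
$$\frac{\alpha\eps T-\alpha^2t_z}2+o(1)=\frac{\alpha\eps T'-\alpha T_0-\alpha^2t_z'}2+o(1)\leq\eps T'-\frac{T_0}2-\frac{\alpha t'_z}2+o(1).$$
Since $|z|^{-q}e^{-\alpha t_z'/2}=\min\{1,|z|^{-q}\}\leq\min\{1,|z|^{-d}\}$, we obtain
\begin{equation}\label{eq:near}
\sum_{Z_0}\EE_y|z+y|^{-q}\leq2e^{\eps T'-T_0/2}G_0 .
\end{equation}

For $z\in Z_1$, the exponent is at most $\eps T+CT^2/d+x_+-x_-$, where
$$x_+=\frac{\alpha S}{2d|z|^2},\qquad x_-=\frac\alpha2\sum_it_i\min\Big\{\frac{(z\cdot b_i)^2}{|z|^4},\,d^{-1/5}\Big\}.$$
Both numbers lie in $[0,d^{-1/10}]$, so
$$e^{x_+-x_-}\leq1+(1+d^{-1/10})x_+-(1-d^{-1/10})x_- .$$
The hypotheses of Lemma~\ref{lem:iso} hold. Summing over $Z_1$ and applying that lemma to each $b_i$ gives
\begin{equation}\label{eq:far}
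\begin{split}
\sum_{Z_1}\EE_y|z+y|^{-q}&\leq e^{\eps T+CT^2/d}\Big(G+\frac\alpha2\sum_it_i\big[(1+d^{-1/10})\bar D-(1-d^{-1/10})D(b_i)\big]\Big)\\
&\leq e^{\eps T+CT^2/d}\big(G+o(1)\,S\big).
\end{split}
\end{equation}
The left sides of \eqref{eq:near} and \eqref{eq:far} add up to at least $\Lambda$. Dividing by $e^{\eps T'+CT^2/d}$ yields \eqref{eq:key} with $\mathcal R=o(1)\,e^{T_0}S$, whose mean is $o(1)$. This proves the claim.

\textbf{Conclusion.} Take expectations in \eqref{eq:key}, using Jensen's inequality on the left and \eqref{eq:means} throughout. This gives
$$\Lambda\, e^{-2\eps-CT_0^2/d}\leq\frac1\eps\,e^{-\eps(T_0^3-T_0)}+2e^{-T_0/2}(1+T_0^3)+o(1).$$
The factor $e^{2\eps+CT_0^2/d}$ is at most $e^{C\eps T_0^2}$, because $1/d\leq\eps$. It is also at most $e^2+o(1)$. Hence
$$\eps\Lambda\leq e^{-\eps(T_0^3-CT_0^2)}+\eps\big(2e^{2-T_0/2}(1+T_0^3)+o(1)\big).$$
Given $V>1$, choose first $T_0$ and then $d_0$ so large that, for $d\geq d_0$,
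$$\eps\Lambda\leq(eV)^{-\eps}+\frac\eps{2V}\leq V^{-\eps}\Big(e^{-\eps}+\frac\eps2\Big)\leq V^{-\eps}.$$
In particular $\Lambda<1/\eps$, so $\Lambda=\min F_L$. This proves the theorem for $1\leq\nu\leq d$.

Finally, let $\nu>d$, so that $\alpha>2$. Then $\sum|z|^{-\alpha d}\leq\big(\sum|z|^{-2d}\big)^{\alpha/2}$, and hence $\cP_{d,\nu}\leq\cP_{d,d}^{\alpha/2}$. By the case already proved, $\cP_{d,d}\leq(2V)^{-2}$ for large $d$. Therefore $\cP_{d,\nu}\leq(2V)^{-\eps}\leq\eps^{-1}V^{-\eps}$.
\end{proof}

\section{Conclusion and Outlook}\label{sec:concl}

Antipodal quasi-uniformity fixes the order of the condition number, but the constant depends on the local arrangement of the parameters. The best arrangements come within a factor $e\eps$ of the ratio $\mu_1/\mu_n$ of the continuous operator. Crystalline arrangements pay a factor that is exponential in the activation order, with the lattice covering density as its base. In high dimension they are suboptimal for every activation order.

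Several questions remain open. We have not proved that $\cC^-=\cC^+$, and for $k\gg d$ the bounds of Theorem~\ref{thm:opt} differ by a factor of order $k/d$. We have not identified the finite exceptional set in Corollary~\ref{cor:main}; a hexagonal arrangement may still be optimal for ReLU on $\SS^2$. Finally, our well conditioned sets come from an existence argument, and an explicit construction would be useful for computation.

\begin{thebibliography}{99}
\bibitem{Bach} F.~Bach. Breaking the curse of dimensionality with convex neural networks. \emph{J. Mach. Learn. Res.}, 18, 2017.
\bibitem{Baxter} B.~J.~C. Baxter. Norm estimates for inverses of Toeplitz distance matrices. \emph{J. Approx. Theory}, 79, 1994.
\bibitem{BFS} L.~B\'etermin, M.~Faulhuber, and S.~Steinerberger. A variational principle for Gaussian lattice sums. arXiv:2110.06008.
\bibitem{BD} R.~Bi and W.~Deng. Fully deterministic shallow neural networks with localized activations: condition number estimates. arXiv:2610.09357.
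\bibitem{BHRS} S.~V. Borodachov, D.~P. Hardin, A.~Reznikov, and E.~B. Saff. Optimal discrete measures for Riesz potentials. arXiv:1606.04128.
\bibitem{BT} J.~Bourgain and L.~Tzafriri. Invertibility of ``large'' submatrices with applications to the geometry of Banach spaces and harmonic analysis. \emph{Israel J. Math.}, 57, 1987.
\bibitem{CS} J.~H. Conway and N.~J.~A. Sloane. \emph{Sphere Packings, Lattices and Groups}. Springer, third edition, 1999.
\bibitem{CFR} H.~S.~M. Coxeter, L.~Few, and C.~A. Rogers. Covering space with equal spheres. \emph{Mathematika}, 6, 1959.
\bibitem{DX} F.~Dai and Y.~Xu. \emph{Approximation Theory and Harmonic Analysis on Spheres and Balls}. Springer, 2013.
\bibitem{EFR} P.~Erd\H{o}s, L.~Few, and C.~A. Rogers. The amount of overlapping in partial coverings of space by equal spheres. \emph{Mathematika}, 11, 1964.
\bibitem{HPS} D.~P. Hardin, M.~Petrache, and E.~B. Saff. Unconstrained polarization (Chebyshev) problems: basic properties and Riesz kernel asymptotics. arXiv:1902.08497.
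\bibitem{Ismagilov} R.~S. Ismagilov. On $n$-dimensional diameters of compacts in a Hilbert space. \emph{Funct. Anal. Appl.}, 2, 1968.
\bibitem{Landau} H.~J. Landau. Necessary density conditions for sampling and interpolation of certain entire functions. \emph{Acta Math.}, 117, 1967.
\bibitem{LMX} X.~Liu, T.~Mao, and J.~Xu. Condition numbers and eigenvalue spectra of shallow networks on spheres. arXiv:2511.02625.
\bibitem{LMXapprox} X.~Liu, T.~Mao, and J.~Xu. Integral representations of Sobolev spaces via ReLU$^k$ activation function and optimal error estimates for linearized networks. arXiv:2505.00351.
\bibitem{YLMX} Y.~Liu, T.~Mao, and J.~Xu. Geometry-dependent approximation and stability properties of shallow ReLU$^k$ networks on bounded Euclidean domains. arXiv:2611.13952.
\bibitem{LM} S.~Lovett and R.~Meka. Constructive discrepancy minimization by walking on the edges. \emph{SIAM J. Comput.}, 44, 2015.
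\bibitem{MX} T.~Mao and J.~Xu. Configuration-dependent lower bounds for approximation by shallow ReLU$^k$ networks on the sphere. arXiv:2510.04060.
\bibitem{MSS} A.~W. Marcus, D.~A. Spielman, and N.~Srivastava. Ramanujan graphs and the solution of the Kadison--Singer problem. In \emph{Proceedings of the ICM}, 2014. arXiv:1408.4421.
\bibitem{MSS3} A.~W. Marcus, D.~A. Spielman, and N.~Srivastava. Interlacing families III: sharper restricted invertibility estimates. \emph{Israel J. Math.}, 247, 2022.
\bibitem{MM} B.~Matei and Y.~Meyer. Simple quasicrystals are sets of stable sampling. \emph{Complex Var. Elliptic Equ.}, 55, 2010.
\bibitem{NY} A.~Naor and P.~Youssef. Restricted invertibility revisited. In \emph{A Journey Through Discrete Mathematics}. Springer, 2017.
\bibitem{RSV} A.~Reznikov, E.~B. Saff, and A.~Volberg. Covering and separation of Chebyshev points for non-integrable Riesz potentials. arXiv:1703.00106.
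\bibitem{Szego} G.~Szeg\H{o}. \emph{Orthogonal Polynomials}. American Mathematical Society, fourth edition, 1975.
\bibitem{Wendland} H.~Wendland. \emph{Scattered Data Approximation}. Cambridge University Press, 2005.
\bibitem{WI} T.~Wenzel and A.~Iske. Spectral alignment of kernel matrices and applications. arXiv:2409.04263.
\end{thebibliography}

\end{document}
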